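# A Short Proof of Sharp High-Probability Rates for Nonlinear SGD via Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Armacki, Bajović, Jakovetić and Kar showed that SGD with a bounded nonlinearity $\Psi$ converges at rate $\widetilde{\mathcal O}(t^{-1/2})$ with high probability, for smooth non-convex costs and symmetric, state-dependent noise with no moment conditions. We give a short, self-contained proof of their theorem. Most of the original proof is spent showing that the expected update is aligned with the gradient, by analyzing the convolution of $\Psi$ with the noise density. We instead subtract the zero-mean vector $\Psi(z)$, where $z$ is the noise, and bound the result for each value of $z$. The original bound then follows from one exponential estimate. The proof needs no smoothness of $\Psi$, allows any step-size parameter, and holds for all times simultaneously. We also correct the explicit constants for joint nonlinearities and recover the guarantees for both symmetrized estimators.

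## 1 Introduction

Consider the stochastic optimization problem

$$\min_{x\in\mathbb R^d} F(x)=\mathbb E_\xi[f(x;\xi)],$$

where $F$ is smooth and possibly non-convex. When the gradient noise is heavy-tailed, it is common to pass the stochastic gradient through a bounded map $\Psi$, such as clipping, normalization or sign. For this nonlinear SGD (N-SGD), Armacki, Bajović, Jakovetić and Kar [1, Theorem 1] proved the high-probability rate $\mathcal O(\log(t/\delta)/\sqrt t)$. They assume only that the noise has a symmetric probability density function (PDF) that is positive near the origin.

The longest part of their proof is an *alignment inequality*, which bounds $\mathbb E\langle\Psi(y+z),y\rangle$ from below. We derive it from an elementary deterministic inequality, and we shorten the concentration step. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs.

| Step | Proof in [1] | This work |
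|---|---|---|
| Use of symmetry | Reflection of integrals, separately for each type of $\Psi$ | $\mathbb E\Psi(z)=0$ |
| Component-wise $\Psi$ | Two differentiations under the integral, a Taylor expansion, two regimes | One rescaling |
| Joint $\Psi$ | A lemma from [3], three nested regions, cases on $\lVert z\rVert$ and on $\lVert y\rVert$ | One algebraic identity |
| Concentration | Effective noise, a sub-Gaussian lemma, an offset term, two cases | $e^{-u}\le 1-u+u^2$, without centering |

**Literature review.** Clipped SGD under a bounded $p$-th noise moment is studied in [9, 10] and, through large deviations, in [8]. The use of noise symmetry originates with Polyak and Tsypkin [4]. Chen, Wu and Hong [5, Theorem 2] prove an alignment inequality for joint clipping. The general nonlinear framework is due to Jakovetić et al. [3]. For non-convex costs, [2] obtains the high-probability rate $\widetilde{\mathcal O}(t^{-1/4})$ and [6] the mean-squared rate $\widetilde{\mathcal O}(t^{-1/2})$. The work [1] closes this gap, using an offset technique of Liu et al. [7]. We know of no other proof of its theorem.

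Our argument borrows from robust statistics. Working with a monotone score that has mean zero at the true parameter is classical in M-estimation [11]. Curvature orthogonal to the data direction underlies the analysis of the geometric median by Cardot, Cénac and Zitt [12], and Minsker and Strawn [13, Theorem 2.3] prove a related growth bound. These are close relatives of our Lemma 2 in the case of normalization. The exponential estimate we use is standard in Freedman-type inequalities, e.g., [14]. The deterministic bound on gradient growth is taken from [1, 2].

**Contributions.** We prove [1, Theorem 1] for every pair of constants satisfying the alignment inequality, and we construct such a pair. For component-wise maps, our constants improve those of [1] by factors of $2\sqrt d$ and $d$. For joint maps, the explicit values in [1] are not valid in general, and in one degenerate one-dimensional case no valid values exist. Appendix B gives both counterexamples. We also recover Theorems 2 and 3 of [1], without their positivity condition on the PDF.

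**Technical challenges and novelty.** The quantity $\langle\Psi(y+z),y\rangle$ changes sign with $z$, so earlier proofs must track cancellations inside an integral. Subtracting $\langle\Psi(z),y\rangle$ leaves the mean unchanged and makes the integrand non-negative. The new integrand even dominates a rescaled quadratic form in $y$, whose matrix depends on $z$ alone. Uniformity over states then follows by replacing the PDFs with a common lower bound.

**Paper organization.** Section 2 recalls the methods and Section 3 states the results. Section 4 contains the complete proof of the main theorem, and Section 5 concludes. The Appendix treats the constants and the extensions.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $I$ for the identity matrix, and $\lambda_{\min}$ for the smallest eigenvalue. "Positive measure" refers to Lebesgue measure.

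## 2 Methods

Each method starts from a deterministic point $x^1$ and iterates

$$x^{t+1}=x^t-\alpha_t\Psi(g^t),\qquad \alpha_t=\frac{a}{(t+1)^\eta},\qquad a>0,\quad \eta\in[1/2,1).$$

The methods differ in the estimator $g^t$. The last two were introduced in [1].

### 2.1 N-SGD

Here $g^t=\nabla f(x^t;\xi^t)=\nabla F(x^t)+z^t$, where $z^t$ is the noise.

### 2.2 N-SGE

Given a reference point $\bar x$ with known gradient, set

$$g^t=\nabla f(x^t;\xi_1^t)-\nabla f(\bar x;\xi_2^t)+\nabla F(\bar x).$$

Let $z_j^t$ be the noise in the $j$-th oracle call. Then $g^t=\nabla F(x^t)+\widetilde z^t$, where $\widetilde z^t=z_1^t-z_2^t$.

### 2.3 N-MSGE

This method replaces $\nabla F(\bar x)$ by an average of $B_t$ fresh stochastic gradients at $\bar x$. Thus $g^t=\nabla F(x^t)+\widetilde z^t+\overline z^t$, where $\overline z^t=B_t^{-1}\sum_{j=3}^{B_t+2}z_j^t$.

## 3 Main Results

We list the assumptions in Subsection 3.1 and state the deterministic inequality in Subsection 3.2. Subsections 3.3 and 3.4 give its consequences for symmetric and general noise.

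### 3.1 Preliminaries

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz, and $F^\star=\inf F>-\infty$.

**Assumption 2.** Conditionally on $x^1,\dots,x^t$, the noise $z^t$ has PDF $P_{x^t}$. Each $P_x$ is symmetric. There is an $E_0>0$ such that $\inf_xP_x(z)>0$ for every $z$ with $\|z\|\le E_0$.

These are Assumptions 1 and 2 of [1]. For the symmetrized estimators, the second is replaced by the following.

**Assumption 3.** The noise vectors $z_j^t$ are independent and identically distributed (IID), with a PDF $P$.

The remaining assumptions concern the nonlinearity.

**Assumption 4.** We have $\|\Psi\|\le C$, and $\Psi$ is of one of two types.

1. *Component-wise:* $\Psi(y)=(\psi(y_1),\dots,\psi(y_d))$, where $\psi$ is odd, non-decreasing, and positive on $(0,\infty)$.
2. *Joint:* $\Psi(y)=y\varphi(\|y\|)$, where $\omega(r)=r\varphi(r)$ is non-decreasing and positive on $(0,\infty)$.

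**Assumption 5.** Either $\Psi$ is joint and $d\ge2$, or $\Psi$ is component-wise and every neighbourhood of zero contains a set of positive measure on which $\psi'$ exists and is positive.

**Remark 1.** Theorem 1 of [1] uses [1, Assumption 6], which implies our Assumption 4. It requires a component-wise $\psi$ to be twice continuously differentiable and strictly increasing near zero. It therefore also implies our Assumption 5, except possibly for joint maps with $d=1$.

Those maps are component-wise, with $\psi(s)=s\varphi(|s|)$. Some of them, such as clipping, satisfy Assumption 5. For others, such as sign, the constants in [1, Theorem 1] need not exist (Appendix B). Lemma 3 covers all of them when the PDFs are bounded below near the origin.

### 3.2 Analysis Setup

Let $\Delta=F(x^1)-F^\star$ and $\widetilde\nabla=\|\nabla F(x^1)\|$. Write $\mathbb E_x$ for expectation over $z\sim P_x$. We call a pair $\beta_1,\beta_2>0$ *admissible* if

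$$\mathbb E_x\langle\Psi(y+z),y\rangle\ge\min\{\beta_1\|y\|,\beta_2\|y\|^2\}\qquad\text{for all }x,y\in\mathbb R^d. \tag{1}$$

This is the property through which [1, Lemma 2] introduces the constants of [1, Theorem 1].

Fix any $\rho>0$, for example $\rho=1$. For component-wise $\Psi$, define

$$A(z)=\operatorname{diag}\big(c(z_1),\dots,c(z_d)\big),\qquad c(v)=\inf_{0<|s|\le\rho}\frac{\psi(v+s)-\psi(v)}{s}.$$

For joint $\Psi$ and $z\neq0$, define

$$A(z)=\frac{\omega(\|z\|)}{2(\|z\|+\rho)}\left(I-\frac{zz^\top}{\|z\|^2}\right).$$

In both cases $A$ is bounded and positive semidefinite. It is also measurable, because monotonicity lets us restrict the infimum to rational $s$.

**Lemma 1.** *Let Assumption 4 hold. For all $y$ and all $z\ne0$,*

$$\langle\Psi(z+y)-\Psi(z),y\rangle\ge\frac{\langle A(z)y,y\rangle}{M},\qquad\text{where } M=\max\{1,\|y\|/\rho\}.$$

### 3.3 Guarantees for Symmetric Noise

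Averaging Lemma 1 gives the alignment inequality.

**Lemma 2.** *Let Assumptions 2, 4 and 5 hold. Then $\mu=\inf_x\lambda_{\min}(\mathbb E_xA(z))$ is positive, and the pair $(\beta_1,\beta_2)=(\rho\mu,\mu)$ is admissible.*

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold. Let $(\beta_1,\beta_2)$ be any admissible pair, such as the one in Lemma 2, and set*

$$\beta=\min\{\beta_1,\beta_2\},\qquad D=\widetilde\nabla+\frac{aLC}{1-\eta},\qquad R=2aC^2\max\left\{\frac D{\beta_1},\frac1{\beta_2}\right\}.$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$, the N-SGD iterates satisfy, for all $t\ge1$,*

$$\frac1t\sum_{k=1}^t\min\{\|\nabla F(x^k)\|,\|\nabla F(x^k)\|^2\}\le\frac{4\big(R\log(1/\delta)+\Delta\big)}{a\beta t^{1-\eta}}+\frac{2aLC^2}{\beta t^{1-\eta}}\sum_{k=1}^t(k+1)^{-2\eta}. \tag{2}$$

Theorem 1 of [1] is the bound (2) for a fixed $t$, with $R$ replaced by $1$, under the condition

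$$a\le\min\left\{1,\ \frac{\beta_2}{8C^2},\ \frac{(1-\eta)\beta_1}{8C^2\big(LC+(1-\eta)\widetilde\nabla\big)}\right\}. \tag{3}$$

Since (3) gives $R\le1/4$, that theorem follows from ours.

Whenever the right side of (2) is below $1$, it also bounds $\min_{k\le t}\|\nabla F(x^k)\|^2$, because the smallest summand on the left is then a squared norm. For $\eta=1/2$, this gives the rate $\mathcal O(\log(t/\delta)/\sqrt t)$.

Step functions violate Assumption 5. They are covered under a slightly stronger condition on the noise.

**Lemma 3.** *Let Assumptions 2 and 4 hold. Suppose there are $\underline p,\rho>0$ such that $P_x\ge\underline p$ on $[-2\rho,2\rho]^d$ for all $x$. Then an admissible pair exists.*

### 3.4 Guarantees Beyond Symmetric Noise

Symmetrized noise always meets this stronger condition.

**Lemma 4.** *Under Assumption 3, $\widetilde z^t$ has a symmetric PDF that is bounded below by a positive constant near the origin.*

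In the next two theorems, $(\beta_1,\beta_2)$ is any admissible pair for this PDF. One exists by Lemmas 3 and 4.

**Theorem 2.** *Under Assumptions 1, 3 and 4, the conclusion of Theorem 1 holds for N-SGE.*

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, and let $\Psi$ be $K$-Lipschitz. Suppose that $\mathbb Ez_j^t=0$ and $\mathbb E\|z_j^t\|^p\le\sigma^p$ for some $p\in(1,2]$, and that $B_t\ge t^{p/(2(p-1))}$. Then the conclusion of Theorem 1 holds for N-MSGE, with the right side of (2) doubled and $\log(1/\delta)$ replaced by*

$$\ell_t=\log(1/\delta)+2(K\sigma/C)^2(1+\log t).$$

These are the rates of [1, Theorems 2 and 3].

## 4 Insights and Discussion

We now give the complete proof of the main theorem, and then compare it with the original.

**Proof of Lemma 1.** Suppose $\Psi$ is component-wise. Since $\psi$ is non-decreasing, $M\ge1$ and $|y_i|/M\le\rho$,

$$y_i\big(\psi(z_i+y_i)-\psi(z_i)\big)\ge y_i\big(\psi(z_i+y_i/M)-\psi(z_i)\big)\ge c(z_i)\,y_i^2/M.$$

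Summing over $i$ gives the claim.

Suppose $\Psi$ is joint. Write $z=ru$ and $z+y=sw$, with unit vectors $u,w$ and $r>0$, $s\ge0$. Put $\theta=\langle u,w\rangle$. Expanding $\langle\omega(s)w-\omega(r)u,\ sw-ru\rangle$ gives

$$\begin{aligned}\langle\Psi(z+y)-\Psi(z),y\rangle&=\big(\omega(s)-\omega(r)\big)(s-r)+\big(r\omega(s)+s\omega(r)\big)(1-\theta)\\&\ge s\,\omega(r)(1-\theta)\ \ge\ \frac{\omega(r)}{2(r+\rho)M}\,s^2(1-\theta^2).\end{aligned}$$

The last step uses $1+\theta\le2$ and $s\le r+\|y\|\le(r+\rho)M$. The vectors $y$ and $z+y$ have the same component orthogonal to $u$, so $s^2(1-\theta^2)=\langle(I-uu^\top)y,y\rangle$. ∎

**Proof of Lemma 2.** Since $\Psi$ is odd and bounded and $P_x$ is symmetric, $\mathbb E_x\Psi(z)=0$. Lemma 1 therefore gives

$$\mathbb E_x\langle\Psi(y+z),y\rangle=\mathbb E_x\langle\Psi(z+y)-\Psi(z),y\rangle\ge\frac{\mu\|y\|^2}{M}=\min\{\rho\mu\|y\|,\mu\|y\|^2\}.$$

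To see that $\mu>0$, take states $x_n$ approaching the infimum that defines $\mu$. The function $q=\inf_nP_{x_n}$ is measurable, integrable, and positive on the ball $\|z\|\le E_0$. As $A$ is positive semidefinite,

$$\mu\ge\lambda_{\min}\Big(\int A(z)q(z)\,dz\Big).$$

It suffices to show that, for each $y\neq0$, we have $\langle A(z)y,y\rangle>0$ on a subset of the ball of positive measure.

For joint $\Psi$, this holds for every $z$ outside the line $\mathbb Ry$, which is a null set since $d\ge2$.

For component-wise $\Psi$, it holds wherever all $\psi'(z_i)$ are positive, and such points have positive measure in the ball by Assumption 5. Indeed, $\psi'(v)>0$ implies $c(v)>0$: the difference quotient is at least $\psi'(v)/2$ for $|s|$ up to some $s_0>0$, and by monotonicity it is at least $s_0\psi'(v)/(2\rho)$ for $s_0<|s|\le\rho$. ∎

**Proof of Theorem 1.** Let $\mathbb E_k$ denote expectation given $x^1,\dots,x^k$, and put

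$$N_k=\|\nabla F(x^k)\|,\qquad G_k=\min\{\beta_1N_k,\beta_2N_k^2\},\qquad X_k=\langle\nabla F(x^k),x^k-x^{k+1}\rangle.$$

Then $|X_k|\le b_k:=C\alpha_kN_k$, and (1) gives $\mathbb E_kX_k\ge\alpha_kG_k$. By smoothness, $X_k\le F(x^k)-F(x^{k+1})+LC^2\alpha_k^2/2$, so

$$\sum_{k=1}^tX_k\le\Delta+\frac{LC^2}2\sum_{k=1}^t\alpha_k^2. \tag{4}$$

The steps are bounded, so $N_k\le\widetilde\nabla+LC\sum_{s<k}\alpha_s\le Dk^{1-\eta}$. Since $\eta\ge1/2$, this gives $\alpha_kN_k\le aD$. Together with $\alpha_k\le a$, we obtain

$$b_k^2\le aC^2\alpha_k\min\{DN_k,N_k^2\}\le\frac R2\,\alpha_kG_k. \tag{5}$$

As $\alpha_kG_k\le\mathbb E_kX_k\le b_k$, it follows that $b_k\le R/2$. The inequality $e^{-u}\le1-u+u^2$, valid for $|u|\le1$, now yields

$$\mathbb E_ke^{-X_k/R}\le1-\frac{\alpha_kG_k}R+\frac{b_k^2}{R^2}\le e^{-\alpha_kG_k/(2R)}.$$

Thus $W_t=\exp\big(R^{-1}\sum_{k\le t}(\alpha_kG_k/2-X_k)\big)$ is a non-negative supermartingale with $W_0=1$. Ville's inequality [15] states that any such process satisfies $\mathbb P(\sup_tW_t\ge1/\delta)\le\delta$. (For a fixed $t$, Markov's inequality suffices.) Outside this event, (4) gives, for all $t$,

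$$\sum_{k=1}^t\alpha_kG_k\le2R\log(1/\delta)+2\Delta+LC^2\sum_{k=1}^t\alpha_k^2. \tag{6}$$

Finally, $\alpha_kG_k\ge\frac{a\beta}{2t^\eta}\min\{N_k,N_k^2\}$ for $k\le t$, which turns (6) into (2). ∎

**Discussion and comparison with the original proof.** The main saving is in Lemmas 1 and 2. The proof in [1] studies the "denoised" map $y\mapsto\mathbb E_x\Psi(y+z)$. For component-wise maps, it needs a second derivative of $\psi$ to make a Taylor remainder uniform in $x$. For joint maps, it needs a comparison of $\varphi(\|y+z\|)$ with $\varphi(\|y-z\|)$ from [3].

Lemma 1 involves neither the state nor the PDF, so both steps disappear, along with the hypotheses that support them. We do not need $\psi$ to be smooth or $\varphi$ to be non-increasing. In particular, ordinary component-wise clipping is covered under state-dependent noise. Symmetry enters only through $\mathbb E_x\Psi(z)=0$, so Lemma 2 and Theorem 1 remain true when symmetry is replaced by this identity.

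Our concentration step shares the descent inequality, the gradient growth bound and the exponential method with [1]. The difference is that we compare the size of $X_k$ with its own mean in (5). This avoids splitting off an effective noise, and the step-size restrictions are absorbed into the single number $R$.

## 5 Conclusion

The sharp high-probability rate of N-SGD follows from a pointwise monotonicity inequality, the identity $\mathbb E_x\Psi(z)=0$, and an elementary exponential bound. The same argument applies to any other bounded odd nonlinearity that satisfies Lemma 1 with $\mathbb E_xA(z)$ uniformly positive definite.

## Appendix A: Introduction

Appendix B compares our constants with the explicit values in [1]. Appendix C proves the extensions. The proofs in Section 4 use neither.

## Appendix B: On the Constants in Lemma 2

**Component-wise maps.** Suppose, as in [1, Assumption 6], that $\psi$ is twice continuously differentiable and strictly increasing near zero, with $\psi'$ bounded and $|\psi''|\le K_2$. Let $\kappa=\min_i\inf_x\mathbb E_x\psi'(z_i)$, which is denoted $\phi'(0)$ in [1]. Since $\psi'\ge c$, Lemma 2 shows that $\kappa>0$.

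Take $\rho=\kappa/K_2$. Then $c\ge\psi'-K_2\rho/2=\psi'-\kappa/2$, so $\mu\ge\kappa/2$. Hence the pair

$$\beta_1=\frac{\kappa^2}{2K_2},\qquad\beta_2=\frac\kappa2$$

is admissible. So is the smaller pair $\big(\kappa^2/(4K_2\sqrt d),\ \kappa/(2d)\big)$ given in [1].

**Joint maps.** The appendix of [1] states the values $\beta_1=p_0\varphi(1)/2$ and $\beta_2=p_0\varphi(1)$, where $p_0=\inf_xP_x(0)$. Their derivation bounds the probability of a set from below by the density value $P_x(0)$, which is not valid in general.

The theorem itself can fail with these values. Take normalization, so that $C=\varphi(1)=1$. Let $F(x)=\|x\|^2/2$ and $\|x^1\|=1$, and let the noise be $\mathcal N(0,\tau^2I)$. As $\tau\to0$ we have $p_0\to\infty$, so (3) eventually allows $a=1$. At $t=1$ and for fixed $\delta$, the claimed upper bound tends to zero, while the quantity it bounds equals $1$.

Lemma 2 supplies valid replacements. For example, take normalization with $d\ge2$ and state-independent noise with IID symmetric coordinates. Invariance under permutations and sign changes makes $\mathbb EA(z)$ a multiple of $I$. Let $\rho$ be a median of $\|z\|$. Taking traces gives

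$$\mu=\Big(1-\frac1d\Big)\,\mathbb E\frac1{2(\|z\|+\rho)}\ge\frac1{16\rho}.$$

Thus $(1/16,\ 1/(16\rho))$ is admissible.

**Dimension one.** For $d=1$, normalization is the sign function. Let $P(z)=|z|$ for $0<|z|\le1$, let $P(0)=1$, and let $P=0$ elsewhere. The hypotheses of [1, Lemma 2] hold, but

$$y\,\mathbb E\operatorname{sign}(y+z)=y\,\mathbb P(|z|<y)=y^3\qquad\text{for }0<y\le1.$$

No admissible pair exists. An additional condition, such as Assumption 5 or the hypothesis of Lemma 3, is therefore needed in this case.

## Appendix C: Missing Proofs

### C.1 Proofs for N-SGD

**Proof of Lemma 3.** Joint maps with $d\ge2$ are covered by Lemma 2, so we may assume that $\Psi$ is component-wise. Each marginal PDF is at least $p_1=\underline p\,(4\rho)^{d-1}$ on $[-2\rho,2\rho]$. The function $h_i(s)=\mathbb E_x\psi(z_i+s)$ is odd and non-decreasing. For $0\le s\le\rho$, subtracting $h_i(0)=0$ gives

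$$h_i(s)\ge p_1\int_{-2\rho}^{\rho}\big(\psi(v+s)-\psi(v)\big)\,dv=p_1\Big(\int_\rho^{\rho+s}\psi-\int_{-2\rho}^{-2\rho+s}\psi\Big)\ge\nu s,$$

where $\nu=2p_1\psi(\rho)>0$. With $M$ as in Lemma 1,

$$\sum_iy_ih_i(y_i)\ge\sum_i|y_i|\,h_i(|y_i|/M)\ge\nu\|y\|^2/M.$$

Hence $(\rho\nu,\nu)$ is admissible. ∎

### C.2 Proofs for N-SGE

**Proof of Lemma 4.** We follow the usual proof of Steinhaus' theorem. The PDF of $\widetilde z^t$ is $\widetilde P(z)=\int P(v)P(v-z)\,dv$, which is symmetric by a change of variables. The function $h=\min\{P,1\}$ belongs to $L^2$. By continuity of translations in $L^2$,

$$\widetilde P(z)\ge\int h(v)h(v-z)\,dv\longrightarrow\int h^2>0\qquad\text{as }z\to0.$$

This proves the lower bound. ∎

**Proof of Theorem 2.** N-SGE is N-SGD with the IID noise $\widetilde z^t$. By Lemma 4, this noise satisfies Assumption 2, so Theorem 1 applies. ∎

### C.3 Proofs for N-MSGE

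**Proof of Theorem 3.** The symmetrization inequality [16, Lemma 6.4.2] states that $\mathbb E\|\sum_jz_j\|\le2\,\mathbb E\|\sum_j\varepsilon_jz_j\|$ for independent zero-mean vectors $z_j$ and independent uniform signs $\varepsilon_j$. For $B$ noise vectors, this and Jensen's inequality give

$$\mathbb E\Big\|\sum_jz_j\Big\|\le2\,\mathbb E\Big(\sum_j\|z_j\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_j\|z_j\|^p\Big)^{1/p}\le2\sigma B^{1/p}.$$

Consequently, $\mathbb E\|\overline z^k\|\le2\sigma/\sqrt k$.

We use the notation from the proof of Theorem 1. The pathwise bounds (4) and (5) are unchanged. Since (1) implies $G_k\le CN_k$, we again have $b_k\le R/2$. Applying (1) to $\widetilde z^k$ and using the Lipschitz property of $\Psi$, we get

$$\mathbb E_kX_k\ge\alpha_kG_k-b_k\zeta_k,\qquad\text{where }\zeta_k=\frac{2K\sigma}{C\sqrt k}.$$

Since $b_k\zeta_k/R\le b_k^2/(2R^2)+\zeta_k^2/2$, it follows from (5) that

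$$\mathbb E_ke^{-X_k/R}\le1-\frac{\alpha_kG_k}R+\frac{3b_k^2}{2R^2}+\frac{\zeta_k^2}2\le\exp\Big(-\frac{\alpha_kG_k}{4R}+\frac{\zeta_k^2}2\Big).$$

Moreover, $\frac12\sum_{k\le t}\zeta_k^2\le2(K\sigma/C)^2(1+\log t)$. By Ville's inequality and (4), with probability at least $1-\delta$ we have, for all $t$,

$$\sum_{k=1}^t\alpha_kG_k\le4R\ell_t+4\Delta+2LC^2\sum_{k=1}^t\alpha_k^2.$$

This is (6) with its right side doubled and $\ell_t$ in place of $\log(1/\delta)$. The last step of the proof of Theorem 1 gives the claim. ∎
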